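# A short proof of the convergence rate of the computational wavelet algorithm for Hammerstein systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Śliwiński and Hasiewicz showed that a wavelet estimate of the nonlinearity in a Hammerstein system keeps its convergence rate when the wavelets are read from a sufficiently fine binary grid. A short, self-contained proof is given for i.i.d. input, bounded Hölder nonlinearity and input density, and stable dynamics. The fast wavelet transform is seen to return the exact empirical coefficients of the rounded data, and the variance is bounded one lag of the dynamics at a time. Two points of the original statement are amended, and both amendments are shown to be necessary. One auxiliary exponent is corrected, and the partial sums of the noise are required to have variance $\mathcal O(N)$. The total bias bound, the variance bound, the scale selection rules and the rate are unchanged.**

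## I. INTRODUCTION AND PRELIMINARIES

Continuous compactly supported orthogonal wavelets are in practice tabulated at binary points, whereas the input of a randomly excited system can fall anywhere. A wavelet identification algorithm therefore has to be implemented with approximate wavelet values. Śliwiński and Hasiewicz [1, Proposition 2] showed that nearest-neighbor values, combined with the fast wavelet transform (FWT), preserve the convergence rate of the exact estimate of Hasiewicz, Pawlak and Śliwiński [2]. They had earlier treated scaling function estimates in [3].

The proof in [1], which is the only one I know, follows an effective interpolation scale through every step of the FWT [1, Lemma 3]. It imports the approximation error and the decay of the coefficients, and for the variance it refers to the arguments in two appendices of [2]. The proof below needs none of these results. It rests on two observations:

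- (*i*) A linear identity between functions remains true at a rounded argument. The steps of the FWT therefore need no analysis.
- (*ii*) At a single lag of the dynamics, each summand of an empirical coefficient is independent of all but at most two of the others. The triangle inequality for standard deviations then handles the memory of the system and all correlations between coefficients.

The tools themselves are classical. Binned data have long been used in smoothing [4], [5]. Counting dependent neighbors and adding $L^2$ norms over lags are standard devices for dependent sums; *cf.* [6], [7]. The Taylor argument for wavelet coefficients is textbook material [8], [9], and the passage to a quotient is routine in nonparametric identification [10]. The four-term splitting of the bias belongs to [1] and is part of the statement to be proved.

That statement needs two amendments. Its bound on one of the four terms is false as printed, and is replaced by the bound that follows from the coefficient estimate in the appendix of [1]. Also, its variance bound requires a restriction on the correlation of the noise, which is not listed in [1]. Section III proves that neither amendment can be avoided.

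**Hammerstein system.** The data $(x_k,y_k)$, $k=1,\dots,N$, come from

$$y_k=\sum_{i=0}^{\infty}\lambda_i\,m(x_{k-i})+z_k. \tag{1}$$

Let $C^\nu$ denote the functions with bounded derivatives of orders $0,\dots,r=\lceil\nu\rceil-1$, the last being Hölder continuous with exponent $\nu-r$. These classes are nested and closed under products. The assumptions are:

*1)* The input $\{x_k\}$ is i.i.d. with a density $f\in C^{\nu_f}$, and $m\in C^{\nu_m}$, where $\nu_f,\nu_m>0$.

*2)* The dynamics is stable: $\sum_i|\lambda_i|<\infty$.

*3)* The noise $\{z_k\}$ has zero mean and is independent of the input. For some $\sigma$ and all $k,N$,

$$Ez_k^2\le\sigma^2,\qquad E(z_1+\dots+z_N)^2\le\sigma^2N. \tag{2}$$

White noise, stably filtered white noise and every stationary noise with absolutely summable covariances satisfy (2).

The function to be identified is

$$\mu(x)=E(y_k\mid x_k=x)=\lambda_0m(x)+Em(x_1)\sum_{i\ge1}\lambda_i .$$

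Put $g=\mu f$. For a bounded measurable function $W$, write

$$T(W)=\frac1N\sum_{k=1}^NW(x_k)\,y_k,\qquad\text{so that}\qquad ET(W)=\int Wg=\langle W,g\rangle. \tag{3}$$

**The reference algorithm.** Let $\varphi,\psi\in C^{\nu_\varphi}$, $\nu_\varphi>0$, be orthonormal father and mother wavelets supported in $[s_1,s_2]$ and $[t_1,t_2]$, with $\psi$ having $p$ vanishing moments. Set

$$\gamma=\min\{\nu_m,\nu_f,p\},\qquad\eta=\min\{\nu_\varphi,1\}.$$

As usual, $\varphi_{jn}(x)=2^{j/2}\varphi(2^jx-n)$, and likewise for $\psi_{jn}$. Given integers $0\le M<K$ and a point $x$, let

$$\Phi=\{\varphi_{Mn}:2^Mx-n\in[s_1,s_2]\},\qquad\Psi=\{\psi_{jn}:M\le j<K,\ 2^jx-n\in[t_1,t_2]\}.$$

These sets contain $\mathcal O(1)$ functions per scale. The letter $w$ will stand for a basis function of either kind, and $j$ for its scale. The estimate of [2] is $\hat\mu_K=\hat g_K/\hat f_K$, where

$$\hat g_K(x)=\sum_{w\in\Phi\cup\Psi}w(x)\,T(w), \tag{4}$$

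and $\hat f_K$ is the same expression with every $y_k$ replaced by $1$.

## II. THE COMPUTATIONAL ALGORITHM

**Construction.** For an integer $H\ge0$, define the rounding maps

$$q_ju=\frac{\lfloor2^{H+2j}u+1/2\rfloor}{2^{H+2j}},\qquad\text{so that}\qquad|q_ju-u|\le2^{-(H+2j+1)}. \tag{5}$$

The interpolator of $w$ introduced in [1, eq. (9)] is $w\circ q_j$.

**Calculations.** In the first phase, the numbers $T(\varphi_{Kl}\circ q_K)$ are computed from the data and passed to the FWT. Every $w\in\Phi\cup\Psi$ is a finite linear combination of the $\varphi_{Kl}$, and the FWT is the linear map that forms the same combination of its inputs [9]. Its output $\bar c_w$ is thus

$$\bar c_w=\sum_la_{wl}\,T(\varphi_{Kl}\circ q_K),\qquad\text{where}\qquad w=\sum_la_{wl}\,\varphi_{Kl}. \tag{6}$$

The second phase evaluates

$$\bar g_K^H(x)=\sum_{w\in\Phi\cup\Psi}w(q_jx)\,\bar c_w. \tag{7}$$

Replacing every $y_k$ by $1$ gives $\bar f_K^H$. The computational estimate is $\bar\mu_K^H=\bar g_K^H/\bar f_K^H$, taken to be zero if the denominator vanishes.

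**Convergence rate.** Write $\operatorname{bias}\bar g_K^H=g-E\bar g_K^H$, and similarly for $\hat g_K$. The two phases add to the bias, for each $w$, the errors

$$d_w=w(q_jx)\,[\langle w,g\rangle-E\bar c_w],\qquad e_w=[w(x)-w(q_jx)]\,\langle w,g\rangle. \tag{8}$$

The four components denoted in [1] by $\overline{\text{bias}}_\alpha$, $\overline{\text{bias}}_\beta$, $\overline{\text{bias}}_\varphi$ and $\overline{\text{bias}}_\psi$ are

$$B_\alpha=\sum_{w\in\Phi}d_w,\qquad B_\beta=\sum_{w\in\Psi}d_w,\qquad B_\varphi=\sum_{w\in\Phi}e_w,\qquad B_\psi=\sum_{w\in\Psi}e_w.$$

*Proposition 1:* Under the assumptions of Section I, the following bounds hold with constants independent of $x,N,M,K,H$. The bias satisfies

$$\operatorname{bias}\bar g_K^H(x)=\underbrace{\operatorname{bias}\hat g_K(x)}_{\mathcal O(2^{-\gamma K})}+\underbrace{B_\alpha+B_\beta+B_\varphi+B_\psi}_{\mathcal O(2^{-\eta(H+M+1)})}, \tag{9}$$

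where

$$B_\alpha=\mathcal O\big(2^{-\eta(H+M+1)-2\eta(K-M)}\big),\qquad B_\beta=\mathcal O\big(2^{-\eta(H+K+1)}\big), \tag{10}$$

$$B_\varphi=\mathcal O\big(2^{-\eta(H+M+1)}\big),\qquad B_\psi=\mathcal O\big(2^{-\gamma M-\eta(H+M+1)}\big). \tag{11}$$

The two estimates obey a common variance bound,

$$\operatorname{var}\bar g_K^H(x),\ \operatorname{var}\hat g_K(x)\ \le\ c_\varphi\,2^K/N,\qquad c_\varphi=C\sup\varphi^2. \tag{12}$$

If $M$ is fixed and

$$K=\Big\lfloor\frac{\log_2N}{2\gamma+1}\Big\rfloor,\qquad H=\Big\lfloor\frac\gamma\eta K\Big\rfloor, \tag{13}$$

then at every $x$ with $f(x)>0$, as $N\to\infty$,

$$\bar\mu_K^H(x)=\mu(x)+\mathcal O\big(N^{-\gamma/(2\gamma+1)}\big)\quad\text{in probability.} \tag{14}$$

*Proof:* See Appendix. ∎

*Remark 1:* If $2^{H+2M}x$ is an integer, then $q_jx=x$ for all $j\ge M$, and every $e_w$ vanishes. At such points the smaller scale $H=\max\{0,\lfloor(\gamma-\eta)K/\eta\rfloor\}$ is enough for (14). This recovers [1, Remark 2].

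## III. NECESSITY OF THE TWO AMENDMENTS

Nothing in this section is used in the proof of the proposition.

**The noise.** If $z_k=z_1$ for all $k$, the noise shifts the quotient $\bar g_K^H/\bar f_K^H$ by $z_1$. Finite variance alone therefore does not even ensure consistency. For a general noise, conditioning on $\{z_k\}$ gives

$$\operatorname{var}\bar g_K^H(x)\ \ge\ \operatorname{var}E\big[\bar g_K^H(x)\mid\{z_k\}\big]=\big[E\bar f_K^H(x)\big]^2\,\frac{E(z_1+\dots+z_N)^2}{N^2}.$$

Fix $x$ with $f(x)>0$. By (9) applied to the denominator, $E\bar f_K^H(x)\ne0$ for sufficiently large fixed $K,H$. The validity of (12) for all $N$ then forces the second inequality in (2), for some $\sigma$. That inequality thus excludes no noise for which the proposition is true.

**The exponent.** The bound printed in [1, eq. (13)] is

$$B_\alpha=\mathcal O\big(2^{-\eta(H+K+1)-2\eta(K-M)}\big). \tag{15}$$

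It has $H+K+1$ where (10) has $H+M+1$. This appears to be a misprint, since the coefficient estimate from which [1] derives it has the exponent of (10). The following example shows that (15) fails even under the rule (13).

Take $y_k=m(x_k)$, a standard normal $f$, and a twice continuously differentiable Daubechies $\varphi$ [8], so that $\eta=1$. Let $M=0$, $x=0$, $\nu_m=\gamma=1/4$, $H=\lfloor K/4\rfloor$ and $h=2^{-(H+2K)}$. By (16) in the Appendix, $B_\alpha$ is the bounded linear functional

$$\ell_K(m)=\langle v-v\circ q_K,\,mf\rangle,\qquad v(u)=\sum_n\varphi(-n)\varphi(u-n),$$

on the Banach space $C^{1/4}$. The function $v$ has compact support, and $v(0)>0$ because $\sum_n\varphi(n)=1$. Hence $v'\not\equiv0$.

With $s(t)=t-\lfloor t+1/2\rfloor$, Taylor's formula gives $v(u)-v(q_Ku)=h\,v'(u)s(u/h)+\mathcal O(h^2)$. The functions $m_K(u)=h^{1/4}v'(u)\sin(2\pi u/h)$ are bounded in $C^{1/4}$, and the periodic function $s(t)\sin2\pi t$ has mean $1/(2\pi)$. Therefore

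$$\ell_K(m_K)=h^{5/4}\Big[\frac1{2\pi}\int(v')^2f+o(1)\Big].$$

It follows that, for some $c>0$ and all large $K$,

$$2^Kh^{-1}\|\ell_K\|\ge c\,2^Kh^{1/4}\ge c\,2^{7K/16}.$$

By the uniform boundedness principle, there is a single $m\in C^{1/4}$ for which $2^Kh^{-1}\ell_K(m)$ is unbounded. But (15) asserts that this sequence is bounded.

## IV. FINAL REMARKS

The proof does not presuppose the analysis of the reference algorithm. That algorithm is the case in which every $q_j$ is the identity, so its rate [1, Lemma 1] is obtained at the same time. The variance lemma in the Appendix makes no use of wavelets and applies equally to kernel weights and other orthogonal series.

One may also bypass the FWT and take $\bar c_w=T(w\circ q_j)$. With $q_j$ in place of $q_K$, the same argument gives $d_w=\mathcal O(2^{-\eta(H+j+1)})$. Hence (9), (11), (12) and (14) hold for this variant too.

## APPENDIX – PROOF OF THE PROPOSITION

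**Rounding.** The identity $w=\sum_la_{wl}\varphi_{Kl}$ in (6) holds at every point, and in particular at the points $q_Kx_k$. Hence

$$\bar c_w=T(w\circ q_K),\qquad E\bar c_w=\langle w\circ q_K,g\rangle. \tag{16}$$

Both $w$ and $w\circ q_K$ are $\mathcal O(2^{j/2})$, and by (5) they vanish outside a common interval of length $\mathcal O(2^{-j})$. By (5) and the Hölder condition on $\varphi$ and $\psi$,

$$\|w-w\circ q_i\|_\infty=\mathcal O\big(2^{j/2}\,2^{-\eta(H+2i-j+1)}\big),\qquad i\ge j. \tag{17}$$

**Bias error.** Since $g$ is bounded, $\langle w,g\rangle=\mathcal O(2^{-j/2})$. If $w=\psi_{jn}$, we may first subtract from $g\in C^\gamma$ its Taylor polynomial of degree $\lceil\gamma\rceil-1<p$ at a point of the support of $w$. The remainder is $\mathcal O(2^{-\gamma j})$ on that support, so

$$\langle\psi_{jn},g\rangle=\mathcal O\big(2^{-j/2-\gamma j}\big). \tag{18}$$

The function $g$ is bounded and integrable, so its wavelet series converges to it in $L^2$. By (18), the wavelets of scale $j$ contribute $\mathcal O(2^{-\gamma j})$ to this series, uniformly in $x$. The series therefore converges uniformly, and by continuity its sum equals $g$ everywhere. By (3) and (4), $\operatorname{bias}\hat g_K(x)$ is its tail over $j\ge K$, which is $\mathcal O(2^{-\gamma K})$.

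The equality in (9) holds because $d_w+e_w=w(x)\langle w,g\rangle-w(q_jx)E\bar c_w$. Now use (16) and (17) with $i=K$ for $d_w$, and (17) with $i=j$ for $e_w$:

$$d_w=w(q_jx)\,\langle w-w\circ q_K,g\rangle=\mathcal O\big(2^{-\eta(H+2K-j+1)}\big),$$

$$e_w=\mathcal O\big(2^{-\eta(H+j+1)}\big)\cdot\begin{cases}1,&w\in\Phi,\\2^{-\gamma j},&w\in\Psi.\end{cases}$$

Setting $j=M$ gives the bounds for $B_\alpha$ and $B_\varphi$. Summing the geometric progressions over $M\le j<K$ gives those for $B_\beta$ and $B_\psi$. This proves (10) and (11), and hence (9).

**Variance error.** The standard deviation $\operatorname{sd}X=\|X-EX\|_{L^2}$ obeys the triangle inequality.

*Lemma 2:* For every bounded $W\in L^2(\mathbb R)$,

$$\operatorname{sd}T(W)\le\frac{D\,\|W\|_2}{\sqrt N},\qquad D=\|f\|_\infty^{1/2}\Big(\sqrt3\,\|m\|_\infty\sum_i|\lambda_i|+\sigma\Big).$$

*Proof:* Put $W_k=W(x_k)$. By (1),

$$N\,T(W)=\sum_{i\ge0}\lambda_i\sum_{k=1}^NW_k\,m(x_{k-i})+\sum_{k=1}^NW_kz_k,$$

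where the series in $i$ converges uniformly, hence in mean square. For fixed $i$, the terms $W_km(x_{k-i})$ and $W_lm(x_{l-i})$ are independent unless $l\in\{k-i,k,k+i\}$. At most $3N$ covariances are therefore nonzero, and by the Cauchy–Schwarz inequality

$$\operatorname{var}\sum_kW_k\,m(x_{k-i})\le3N\|m\|_\infty^2\,EW_1^2.$$

For the noise, independence and (2) give

$$E\Big(\sum_kW_kz_k\Big)^2=\operatorname{var}W_1\sum_kEz_k^2+(EW_1)^2\,E\Big(\sum_kz_k\Big)^2\le\sigma^2N\,EW_1^2.$$

Add the standard deviations and use $EW_1^2\le\|f\|_\infty\|W\|_2^2$. ∎

Since $\|w\|_2=1$, the bound (17) and the length of the supports give $\|w\circ q_K\|_2\le\rho$, where $\rho=1+\mathcal O(2^{-\eta(H+K+1)})$ is bounded. By (7), (16) and the lemma,

$$\operatorname{sd}\bar g_K^H(x)\le\frac{D\rho}{\sqrt N}\sum_{w\in\Phi\cup\Psi}|w(q_jx)|.$$

The wavelet $\psi$ is a finite combination of the functions $\varphi(2\,\cdot-l)$, so each summand is $\mathcal O(2^{j/2}\sup|\varphi|)$. The sum is thus $\mathcal O(2^{K/2}\sup|\varphi|)$. The same computation applies to (4), with $\rho=1$. Squaring proves (12).

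**Convergence rate.** Put $r_N=N^{-\gamma/(2\gamma+1)}$. Under (13) we have $\eta(H+1)\ge\gamma K$, so (9) and (12) yield

$$E\big[\bar g_K^H(x)-g(x)\big]^2=\mathcal O\big(2^{-2\gamma K}+2^K/N\big)=\mathcal O(r_N^2).$$

The same bound holds for $\bar f_K^H(x)-f(x)$, because $\bar f_K^H$ is the numerator for the system with $m\equiv1$, $\lambda=(1,0,0,\dots)$ and no noise. By Markov's inequality, both errors are $\mathcal O(r_N)$ in probability. If $f(x)>0$, then $\bar f_K^H(x)\ge f(x)/2$ with probability tending to one. On this event,

$$\big|\bar\mu_K^H(x)-\mu(x)\big|\le\frac2{f(x)}\Big(\big|\bar g_K^H(x)-g(x)\big|+|\mu(x)|\,\big|\bar f_K^H(x)-f(x)\big|\Big),$$

which proves (14). ∎
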